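# Exact Worst-Case Contractivity of Model Predictive Control with Convex Stage Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shima, Gokhale, Davydov, and Bullo gave linear matrix inequalities (LMIs) that suffice for a linear plant under model predictive control (MPC) to be contracting for all time-varying convex stage regularizers of the input. We replace them with a necessary and sufficient condition, valid in every norm and also for smooth convex state penalties. For their two convex classes, and more generally under a connectivity assumption, the worst incremental rate equals the joint spectral radius of an explicit matrix family, and a smooth regularizer attains it. For positive definite stage weights, the exact factor in a quadratic norm is certified to any accuracy $\varepsilon$ by LMIs whose number and size are bounded independently of the horizon, given bounds $\kappa$ on the cost-to-go and $\chi$ on the conditioning of the norm. With $p$ scalar penalties per stage, $(2\chi\kappa/\varepsilon)^{3p\kappa}$ LMIs suffice. Under the exponential time hypothesis, no algorithm achieves the exponent $o(\kappa/\log\kappa)$, even for $p=1$. The earlier LMIs can be infeasible for scalar plants whose true factor is arbitrarily small.

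## I. Introduction

### A. Context and motivation

Input constraints, soft penalties, and sparsity terms all enter MPC as convex costs added to a linear-quadratic problem. Shima et al. [1] asked when the resulting closed loop is *contracting*, a property that yields exponential forgetting of the initial state and entrainment to periodic references. Their Theorems 1 and 2 answer with an LMI carrying one multiplier per prediction stage.

That LMI is only sufficient, and it grows with the horizon. This leaves three questions. What is the true worst-case rate? How far from it can the LMI be? What does an accurate certificate cost?

### B. Literature review

Quadratic constraints were derived from the optimality conditions of MPC by Primbs [2], and multipliers for stage-wise constraints by Heath and Li [3]. The closest work to ours is [1], which treats contraction. Its sequel [4] constructs dynamic, non-incremental multipliers for time-invariant regularizers and leaves closed-loop conditions open. For an individual constrained controller, global asymptotic stability is undecidable [5]. Like [1], we ask instead for guarantees over a class of regularizers.

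For Lur'e systems described by one quadratic constraint, lossless contraction LMIs appear in [6], [7]. Exact criteria based on linear inclusions are classical for absolute stability [8]. Fromion, Safonov, and Scorletti [9] gave exact, computationally hard conditions for incremental stability. These converses do not apply directly to MPC, because each stage cost is reused in several consecutive optimizations. The nonlinearity therefore cannot be chosen afresh at each time.

Our horizon reduction adapts the estimate behind relaxed dynamic programming [10] and is related to exponential decay of sensitivity [11]. Other borrowed tools are credited where they are used.

### C. Contributions

First, we characterize contractivity over time-varying convex stage regularizers in every norm (Theorem 1). Under a connectivity assumption, automatic in the setting of [1, Theorems 1 and 2], we also determine the worst incremental rate. No multiplier or Lyapunov function can certify a smaller rate for the class.

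Second, for positive definite stage weights, we show that the first $k$ stages determine the exact factor up to an error geometric in $k$ (Theorem 2). This yields arbitrarily accurate LMIs whose number and size are bounded independently of the horizon (Theorem 3). The bound is explicit for scalar penalties.

Third, we show that the LMIs of [1] are conservative by an unbounded factor, already for scalar plants and horizon two (Theorem 4).

Fourth, we prove that the exact problem is coNP-hard. Under the exponential time hypothesis, our exponent for one scalar penalty is optimal up to a logarithm (Theorem 5).

Our necessity statements concern the time-varying class, as defined in [1]. We do not treat the general nonconvex regularizers of [1, Theorem 3].

### D. Organization

Sections II and III fix the tools and the problem. Section IV develops the method, Section V states the main results, and Section VI studies two families of plants. Section VII lists open questions. The longer proofs are in the appendices.

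### E. Notation

We write $|x|$ for the Euclidean norm, $|x|_W^2=x^\top Wx$, and $\|\cdot\|$ for an arbitrary norm. Induced matrix norms carry the same symbols. The spectral radius is $\rho(\cdot)$. Matrices compared by $\preceq$ are symmetric, and $\mathbb N$ includes $0$.

## II. Preliminaries

### A. Contraction and the joint spectral radius

**Definition 1.** The system $x(t+1)=f_t(x(t))$ is *strongly contracting* in $\|\cdot\|$ with factor $\eta\in(0,1)$ if every $f_t$ is $\eta$-Lipschitz in that norm. Its *incremental rate* is the infimum of the $\eta>0$ for which some constant $c$ satisfies
$$|x(t+s)-x'(t+s)|\le c\,\eta^s|x(t)-x'(t)|\tag{1}$$
for all $t,s\in\mathbb N$ and all pairs of solutions starting at time $t$.

The joint spectral radius of a compact matrix set $\mathcal A$ is
$$\hat\rho(\mathcal A)=\lim_{s\to\infty}\max_{M_i\in\mathcal A}|M_s\cdots M_1|^{1/s}.$$
The theorems of Rota–Strang [12] and Berger–Wang [13] state, respectively, that
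$$\hat\rho(\mathcal A)=\inf_{\|\cdot\|}\max_{M\in\mathcal A}\|M\|,\qquad \hat\rho(\mathcal A)=\sup_{s\ge1}\max_{M_i\in\mathcal A}\rho(M_s\cdots M_1)^{1/s}.\tag{2}$$

### B. Quadratic inequalities

**Lemma 1 (Two standard facts).**

1. Let $\omega>0$. Vectors $a,b$ satisfy $b^\top(\omega a-b)\ge0$ if and only if $b=\Theta a$ for some $0\preceq\Theta\preceq\omega I$.
2. Let $q_0,q_1$ be quadratic forms such that $q_0(\xi)<0$ whenever $\xi\neq0$ and $q_1(\xi)\ge0$. Then $q_0+\mu q_1$ is negative definite for some $\mu\ge0$.

*Proof.* 1) Take $\Theta=bb^\top/(b^\top a)$, or $\Theta=0$ if $b=0$. The converse follows from $\omega\Theta-\Theta^2\succeq0$.

2) By compactness, $\max\{-q_0,-q_1\}\ge c|\xi|^2$ with $c>0$. Yuan's lemma [14] states that two quadratic forms with nonnegative pointwise maximum have a positive semidefinite convex combination. Hence $\tau q_0+(1-\tau)q_1\le-c|\xi|^2$ for some $\tau\in[0,1]$. If $\tau>0$, divide by $\tau$. Otherwise $q_1$ is negative definite and any large $\mu$ works. ∎

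## III. Problem Setup: Regularized MPC

The plant is $x(t+1)=Ax(t)+Bu(t)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. At time $t$, the controller minimizes
$$\frac12\sum_{h=1}^H\big(|x_h|_Q^2+|u_h|_R^2\big)+\frac12|x_{H+1}|_{Q_f}^2+\sum_{h=1}^H\sum_{j=1}^p\ell_j(z_{h,j},t+h)\tag{3}$$
over $U=[u_1;\dots;u_H]$, where
$$x_1=x(t),\qquad x_{h+1}=Ax_h+Bu_h,\qquad z_{h,j}=F_jx_h+G_ju_h\in\mathbb R^{r_j}.$$
It applies $u_1=\Pi_1U$. We denote the closed-loop map by $f_t$ and set $r=\sum_jr_j$.

Each *channel* $j$ consists of $F_j$, $G_j$, and a constant $L_j\in(0,\infty]$. A regularizer is *admissible* if each $\ell_j(\cdot,t)$ is convex with $L_j$-Lipschitz gradient when $L_j<\infty$, and is convex, closed, and proper when $L_j=\infty$.

Eliminating the states turns the quadratic part of (3) into $\frac12U^\top DU+U^\top Cx$, plus terms free of $U$. The stacked channel vector becomes $z=\bar Fx+\bar GU$. We index its blocks by $\nu=(h,j)$.

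**Assumption 1 (Standing).** We have $D\succ0$. The channels with $L_j=\infty$ have $F_j=0$, and their matrices $G_j$, stacked together, have full row rank.

Then (3) has a unique minimizer, and the subdifferential sum and chain rules apply. The optimality conditions are
$$Cx+DU+\bar G^\top g=0,\qquad g_{h,j}\in\partial\ell_j(z_{h,j},t+h).$$
Solving for $U$ gives the implicit Lur'e system
$$z=Zx-Ng,\qquad f_t(x)=A_{\rm nom}x-Yg,\tag{4}$$
where
$$A_{\rm nom}=A-B\Pi_1D^{-1}C,\quad Z=\bar F-\bar GD^{-1}C,\quad N=\bar GD^{-1}\bar G^\top,\quad Y=B\Pi_1D^{-1}\bar G^\top.$$

### A. Cases 1 and 2: Convex input regularizers

Take $p=1$ and $z_{h,1}=u_h$, and write $L=L_1$. The choices $L<\infty$ and $L=\infty$ are Cases 1 and 2 of [1]. Theorems 1 and 2 there establish contraction in $|\cdot|_P$ with factor $\eta$ if $P\succ0$ and $\lambda_h\ge0$ satisfy
$$|Ax+Bu_1|_P^2-\eta^2|x|_P^2+2\sum_{h=1}^H\lambda_h\,g_h^\top(u_h-g_h/L)\le0\tag{5}$$
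for all $(x,U)$, with $g=-Cx-DU$.

### B. Scalar channels

The channels are *scalar* if every $r_j=1$. This covers box constraints, $\ell_1$ costs, and componentwise soft penalties, and hence all four case studies of [1]. For the state penalty there, use the components of $Ax_h+Bu_h$ as channels and absorb the quadratic input term into $R$.

## IV. Methods: Curvature Analysis of Implicit Lur'e Systems

### A. The matrices that generate increments

Put $\omega_j=L_j/(1+L_j)$, with $\omega_j=1$ if $L_j=\infty$. Define the set of *curvatures*
$$\mathcal O_H=\{\Omega=\operatorname{diag}(\Omega_{h,j}):\ 0\preceq\Omega_{h,j}\preceq\omega_jI\}.$$
A block with eigenvalues $o_i$ and orthonormal eigenvectors $v_i$ defines the admissible penalty
$$\pi_{\Omega_\nu}(z)=\frac12\sum_i\frac{o_i}{1-o_i}(v_i^\top z)^2,$$
where $o_i=1$ stands for the constraint $v_i^\top z=0$. Its subgradients are characterized by $g=\Omega_\nu(z+g)$.

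**Lemma 2 (Increments).** For every $\Omega\in\mathcal O_H$, the matrix $J_\Omega=I+(N-I)\Omega$ is invertible. Problem (3) with the penalties $\pi_{\Omega_\nu}$ has closed-loop matrix
$$A_\Omega=A_{\rm nom}-Y\Omega J_\Omega^{-1}Z.\tag{6}$$
For every admissible regularizer and all $t,x,x'$, some $\Omega\in\mathcal O_H$ satisfies
$$f_t(x)-f_t(x')=A_\Omega(x-x').$$

*Proof.* Suppose $J_\Omega w=0$. Put $g=\Omega w$ and $z=w-g$, so that $z=-Ng$. Then $0\le g^\top z=-g^\top Ng$, which gives $\bar G^\top g=0$ and $z=0$. Thus $w=g=\Omega w$, so $w$ vanishes on the channels with $L_j<\infty$. The remaining rows of $\bar G$ are independent, so $w=0$.

With $w=z+g$ and $g=\Omega w$, the first equation in (4) reads $J_\Omega w=Zx$. This proves (6).

Finally, subtract two solutions of (4). Cocoercivity, or monotonicity when $L_j=\infty$, gives $\Delta g_\nu^\top\Delta z_\nu\ge|\Delta g_\nu|^2/L_j$. Equivalently, $\Delta g_\nu^\top(\omega_j\Delta w_\nu-\Delta g_\nu)\ge0$. Lemma 1 gives $\Delta g=\Omega\Delta w$ with $\Omega\in\mathcal O_H$, and the preceding computation applies to the differences. ∎

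In particular, $\Omega\mapsto A_\Omega$ is continuous, and $\mathcal A_H=\{A_\Omega:\Omega\in\mathcal O_H\}$ is compact.

The next lemma is a form of the convex hull property of weighted least squares [15].

**Lemma 3 (Vertices).** For scalar channels, $\mathcal A_H$ lies in the convex hull of the $2^{pH}$ *vertex matrices*, namely those with every $\Omega_{h,j}\in\{0,\omega_j\}$.

*Proof.* Vary one entry $o\in[0,\omega_j]$ of $\Omega$, and write $M(o)=A_\Omega$ and $d(o)=\det J_\Omega$. Then
$$d(o)M(o)_{il}=\det\begin{bmatrix}J_\Omega&Ze_l\\ e_i^\top Y\Omega&(A_{\rm nom})_{il}\end{bmatrix}.$$
The variable $o$ enters only one column, so $d$ and $dM$ are affine in $o$. Since $d$ has constant sign, $M(o)$ is a convex combination of $M(0)$ and $M(\omega_j)$. Repeat for each entry. ∎

### B. Realizing curvature sequences

Join two indices $\nu\ne\nu'$ by an edge when the block $N_{\nu\nu'}$ is nonzero.

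**Assumption 2 (Connectivity).** All indices $\nu$ whose column block $Y_\nu$ is nonzero lie in one connected component.

This holds whenever some $G_j$ has full column rank, because then $Y_\nu=BG_j^\dagger N_{(1,j),\nu}$. In particular, **it always holds in Cases 1 and 2**.

Let $\mathcal O_H^\circ$ consist of the curvatures with $0\prec\Omega_{h,j}\prec\omega_jI$ for all $h,j$.

**Proposition 1 (Realization).** Under Assumptions 1 and 2, let $\Omega(0),\Omega(1),\dots$ belong to $\mathcal O_H^\circ$.

1. There are an admissible $C^\infty$ regularizer and a closed-loop trajectory such that $\frac{\partial f_t}{\partial x}(x(t))=A_{\Omega(t)}$ for all $t$.
2. Suppose the sequence is periodic. Then either the regularizer and trajectory can be chosen periodic, or some admissible periodic quadratic regularizer gives a linear closed loop that is not asymptotically stable.

Appendix I contains the proof. Linear cost terms force consecutive plans to evaluate each shared stage cost at different points. Its Hessians at those points can then be prescribed independently.

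### C. Forgetting the tail of the horizon

Suppose $Q,R\succ0$ and $Q_f\succeq0$. The cost-to-go matrices of a curvature $\Omega$ satisfy $W_{H+1}=Q_f$ and
$$|x|_{W_h}^2=\min_u\Big\{|x|_Q^2+|u|_R^2+2\sum_j\pi_{\Omega_{h,j}}(F_jx+G_ju)+|Ax+Bu|_{W_{h+1}}^2\Big\}.\tag{7}$$
Let $W_h^-$ correspond to $\Omega=0$, and $W_h^+$ to $\Omega_{h,j}=\omega_jI$. Monotonicity of (7) gives $W_h^-\preceq W_h\preceq W_h^+$.

**Assumption 3 (Cost-to-go bound).** We have $Q,R\succ0$ and $Q_f\succeq0$. The number $\kappa>1$ satisfies $W_h^+\preceq\kappa Q$ for $1\le h\le H+1$. We write $\theta=1-1/\kappa$.

**Remark 1.** For fixed weights, if $\hat\rho(\mathcal A_H)<1$ for some horizon, then one $\kappa$ serves all horizons. Indeed, the maximal curvature gives a Schur matrix $A+BK$ with $G_jK=0$ whenever $L_j=\infty$. The cost of the feedback $u=Kx$ bounds every $W_h^+$.

For $\Omega\in\mathcal O_k$, let $A^{[k]}_\Omega(W)$ be the matrix (6) for horizon $k$ and terminal weight $W$. By dynamic programming, every element of $\mathcal A_H$ has this form with
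$$W_{k+1}^-\preceq W\preceq W_{k+1}^+.\tag{8}$$
Moreover, $A^{[k]}_\Omega(W_{k+1}^-)\in\mathcal A_H$, since the later curvatures may be zero.

**Proposition 2 (Tail estimate).** Under Assumptions 1 and 3, for $1\le k\le H$, $\Omega\in\mathcal O_k$, and $W$ satisfying (8),
$$\big|A^{[k]}_\Omega(W)-A^{[k]}_\Omega(W_{k+1}^-)\big|_Q\le\kappa^{3/2}\theta^k.$$
For $k=H$, the left side is zero.

Appendix II contains the proof.

## V. Main Results: Exact Contractivity of Regularized MPC

Table I lists the results and what each requires beyond Assumption 1.

| Result | Requirement | Conclusion |
|---|---|---|
| Theorem 1, part 1 | None | Exact factor in every norm |
| Theorem 1, parts 2 and 3 | Assumption 2 | Exact rate and loss of entrainment |
| Theorem 2 | Assumption 3 | Reduction to $k$ stages |
| Theorem 3 | Assumption 3 | Accurate LMIs of horizon-independent size |

*Table I. Overview of the main results.*

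### A. The exact factor and the exact rate

For a given norm, put $\eta^*=\max_{M\in\mathcal A_H}\|M\|$. For the norm $|\cdot|_P$, we write $\eta_P^*$.

**Theorem 1 (Exact contractivity).** Let Assumption 1 hold.

1. The closed loop is strongly contracting in $\|\cdot\|$ with factor $\eta\in(0,1)$ for every admissible regularizer if and only if $\eta^*\le\eta$. For scalar channels, $\eta^*$ is attained at a vertex matrix.
2. Under Assumption 2, the largest incremental rate over all admissible regularizers is $\hat\rho(\mathcal A_H)$, and a $C^\infty$ regularizer attains it. Consequently, the following are equivalent:
   - $\hat\rho(\mathcal A_H)<1$;
   - every admissible closed loop has incremental rate below $1$;
   - all admissible closed loops are strongly contracting in one norm with one factor.
3. Under Assumption 2, if $\hat\rho(\mathcal A_H)>1$, then some admissible periodic $C^\infty$ regularizer produces a periodic orbit that is not asymptotically stable.

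The proof is in Appendix III-A.

### B. Reduction of the horizon

The *distortion* of a norm is the ratio of its maximum to its minimum on $\{|x|_Q=1\}$. Define
$$\eta^{[k]}=\max_{\Omega\in\mathcal O_k}\big\|A^{[k]}_\Omega(W_{k+1}^-)\big\|.$$

**Theorem 2 (Horizon reduction).** Let Assumptions 1 and 3 hold.

1. For $1\le k\le H$ and every norm of distortion at most $\chi$,
$$\eta^{[k]}\le\eta^*\le\eta^{[k]}+\chi\kappa^{3/2}\theta^k.$$
2. Suppose $Q_f$ solves the discrete algebraic Riccati equation (DARE) of $(A,B,Q,R)$, and $\kappa$ is valid for all horizons. Then $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$. There are constants $c,k_0$, independent of the horizon and the norm, such that for $H\ge k\ge k_0$,
$$\eta^*\le(1+c\theta^k)\eta^{[k]},\qquad \hat\rho(\mathcal A_k)\le\hat\rho(\mathcal A_H)\le(1+c\theta^k)\hat\rho(\mathcal A_k).$$

The proof is in Appendix III-B. With the DARE terminal weight, a longer horizon thus never improves the worst-case factor.

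### C. LMIs of horizon-independent size

Fix $k\le H$, and choose $V\in\mathbb R^{n\times n}$ with $VV^\top=W_{k+1}^+-W_{k+1}^-$. Let $C_k,D_k,\bar F_k,\bar G_k$ be the matrices of Section III for horizon $k$ and terminal weight $W_{k+1}^-$. Put $B_k=[A^{k-1}B\ \cdots\ B]$.

For $\xi=[x;g;v]\in\mathbb R^{n+kr+n}$, define the linear functions
$$\begin{aligned}U&=-D_k^{-1}(C_kx+\bar G_k^\top g+B_k^\top Vv),&y&=Ax+B\Pi_1U,\\ w&=\bar F_kx+\bar G_kU+g,&b&=V^\top(A^kx+B_kU).\end{aligned}\tag{9}$$

A *test set* $(\mathcal N,\delta)$ is a finite set $\mathcal N\subset\mathcal O_k$ such that every point of $\mathcal O_k$ is within spectral distance $\delta$ of $\mathcal N$. For scalar channels, the $2^{pk}$ vertices with $\delta=0$ also count as a test set.

For each $\Omega\in\mathcal N$, consider the condition
$$|y|_P^2-\eta^2|x|_P^2+\lambda_\Omega\big(\delta^2|w|^2-|g-\Omega w|^2\big)+\mu_\Omega\,v^\top(b-v)<0\quad\text{for all }\xi\ne0.\tag{10}$$
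This is an LMI of order $2n+kr$ in $(P,\lambda_\Omega,\mu_\Omega)$. The single multiplier $\mu_\Omega$ accounts for all stages after $k$.

**Theorem 3 (Soundness and completeness).** Let Assumptions 1 and 3 hold, and let $\eta\in(0,1)$.

1. Suppose $P\succ0$ and $\lambda_\Omega,\mu_\Omega\ge0$ satisfy (10) on a test set. Then every admissible closed loop is strongly contracting in $|\cdot|_P$ with factor $\eta$.
2. Fix $\varepsilon\in(0,1)$ and $\chi\ge1$, and take
$$k=\min\Big\{H,\ \big\lceil\kappa\ln(2\chi\kappa^{3/2}/\varepsilon)\big\rceil\Big\}.\tag{11}$$
There is $\delta_0>0$, depending only on $A,B,Q,R$, the channels, and $\kappa,\chi,\varepsilon$, with the following property. If $Q\preceq P\preceq\chi^2Q$ and $\eta\ge\eta_P^*+\varepsilon$, then (10) holds, with this $P$ and suitable nonnegative multipliers, on every test set with $\delta\le\delta_0$.
3. For scalar channels, the vertex test set in part 2 has at most $(2\chi\kappa/\varepsilon)^{3p\kappa}$ elements, whatever $n$, $m$, and $H$ are.

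The proof is in Appendix III-C. Any solution of (5) has $\eta_P^*\le\eta$. Under Assumption 3, the LMIs (10) therefore recover every certificate of [1, Theorems 1 and 2], with the same $P$ up to scaling and an arbitrarily small loss in $\eta$.

For vector channels, we do not estimate $\delta_0$. A given metric can nevertheless be tested in polynomially many operations. An *$\varepsilon$-test* receives the data, a number $\eta>0$, and $P$ with $Q\preceq P\preceq\chi^2Q$. It returns a true statement among "$\eta_P^*\ge\eta$" and "$\eta_P^*<\eta+\varepsilon$".

**Corollary 1 (Cost of testing a metric).** Under Assumptions 1 and 3, for fixed $p,\kappa,\chi,\varepsilon$, there is an $\varepsilon$-test using a number of arithmetic operations polynomial in $n,m,r,H$. For scalar channels and rational data, there is one running in time $(2\chi\kappa/\varepsilon)^{3p\kappa}$ times a polynomial in $H$ and the input length.

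*Proof.* Take $k$ from (11). By Theorem 2, it suffices to decide whether $\eta^{[k]}\ge\eta$. For scalar channels, inspect the vertex matrices.

In general, use (4) for horizon $k$ and terminal weight $W_{k+1}^-$, with $w=z+g$. By Lemmas 1 and 2, $\eta^{[k]}\ge\eta$ exactly when some $(x,g)\ne0$ satisfies
$$|A_{\rm nom}x-Yg|_P^2\ge\eta^2|x|_P^2,\qquad g_\nu^\top(\omega_jw_\nu-g_\nu)\ge0\quad\text{for all }\nu.$$
Here $x=0$ forces $g=0$. Squared slack variables turn these inequalities into $pk+1$ homogeneous quadratic equations. For a bounded number of such equations, Barvinok's algorithm [16] decides whether a nonzero real solution exists, using polynomially many operations in the number of variables. ∎

## VI. Analytical Case Studies

### A. A scalar plant: conservatism of stage-wise multipliers

Consider Case 1 or 2 with $n=m=1$, $A=a\in(0,1)$, $B=Q=1$, and $H\ge2$. Let $Q_f$ be either a fixed number $q>0$ or the positive DARE solution. In the latter case, set $q=1$. Define
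$$\sigma=\sum_{i=0}^{H-2}a^{2i}+a^{2(H-1)}q.$$

**Theorem 4 (Unbounded gap).**

1. For all $R>0$ and $L\in(0,\infty]$, we have $\eta^*\le a$. The two vertex LMIs (10) with $k=1$ are feasible for every $\eta>a$.
2. If $0<\eta<a(\sigma+1)/(2\sqrt\sigma)$, then (5) is infeasible for all sufficiently small $R>0$ and all sufficiently large $L$, including $L=\infty$.

The proof is in Appendix IV-A.

**Example 1.** Take $H=2$, any $a\in(0,1)$, and $q$ large. The threshold in part 2 then exceeds $1$. For small $R$ and large $L$, condition (5) certifies no contraction at all, while (10) certifies every factor above $a$. The same happens with the DARE weight: for $a=0.9$ and $H=5$, the threshold exceeds $1.07$.

### B. A delay line: the cost of exactness

**Theorem 5 (Hardness).** Consider Case 2 with $m=1$, a nilpotent shift $A$, $B=e_1$, $Q=I$, $R=1$, $H=n-1$, and rational $Q_f\succeq I$.

1. Deciding whether $\hat\rho(\mathcal A_H)<1$ is coNP-hard. So is deciding whether $\eta_P^*<1$ for some $P\succ0$.
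2. Assume the exponential time hypothesis [17]. Then no $\varepsilon$-test for $\chi=3$ runs in time $(\kappa/\varepsilon)^{o(\kappa/\log\kappa)}$ times a polynomial in the input length.

The proof is in Appendix IV-B. On the same instances, Corollary 1 achieves the exponent $O(\kappa)$.

## VII. Conclusion

For the two convex classes of [1], one explicit matrix family determines both the worst contraction factor in every norm and the worst incremental rate. With positive definite stage weights, the factor in a quadratic norm can be certified to any accuracy by LMIs whose number and size stay bounded as the horizon grows.

It remains open to find the exact rate over time-invariant regularizers, to bound $\delta_0$ explicitly for vector channels, and to close the logarithmic gap in the exponent. The depth (11) is a worst-case bound and may be large. Theorem 3 is sound at every depth, but we have not studied numerically which depths suffice in applications.

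## Appendix I. Proof of Proposition 1

### A. Supplementary lemma

Prescribing derivatives along an orbit by local modifications follows the idea of Franks' lemma [18]. We need a version that preserves convexity.

**Lemma 4 (Prescribed Hessians).** Let $\ell^0(z)=\frac12z^\top\Sigma z+c^\top z$, and let $\zeta_1,\dots,\zeta_d$ be distinct points. Suppose the symmetric matrices $\Sigma,S_1,\dots,S_d$ have all eigenvalues in $(0,L)$, where $L\le\infty$. Then there is a $C^\infty$ function $\ell$, with all Hessian eigenvalues in $(0,L)$, such that
$$\nabla\ell(\zeta_i)=\nabla\ell^0(\zeta_i),\qquad\nabla^2\ell(\zeta_i)=S_i.$$

*Proof.* Choose $\varrho$ so that the balls of radius $\varrho$ about the points are disjoint. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\alpha\in(0,1)$, put $\phi(y)=\psi(\alpha\ln(|y|/\varrho))$ and $\phi(0)=1$. Then $|\nabla\phi|=O(\alpha/|y|)$ and $|\nabla^2\phi|=O(\alpha/|y|^2)$. Define
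$$\ell(z)=\ell^0(z)+\frac12\sum_i\phi(z-\zeta_i)\,(z-\zeta_i)^\top(S_i-\Sigma)(z-\zeta_i).$$
The interpolation conditions hold because $\phi=1$ near $0$. On the $i$th ball, $\nabla^2\ell=(1-\phi)\Sigma+\phi S_i+O(\alpha)$ uniformly. Elsewhere $\nabla^2\ell=\Sigma$. Take $\alpha$ small. ∎

### B. Proof of the proposition

If $Y=0$, the zero regularizer and the zero trajectory suffice. Otherwise, let $\mathcal K$ be the component in Assumption 2. The equations (4) on $\mathcal K$ decouple from the others and determine $f_t$. Likewise, $A_\Omega$ depends only on the blocks in $\mathcal K$. We restrict $z,g,N,Z,Y$ to $\mathcal K$.

Choose $\nu_*=(h_*,j_*)\in\mathcal K$ with $h_*$ maximal.

*Step 1: the index $\nu_*$ influences all of $\mathcal K$.* For symmetric block-diagonal $\Sigma$, let
$$\Gamma(\Sigma)=(I+N\Sigma)^{-1}N.$$
This is defined for $\Sigma\succeq0$ and near $0$. We claim that no block $\Gamma_{\nu\nu_*}$ vanishes identically.

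Each index in $\mathcal K$ has an incident edge or a nonzero $Y_\nu$, so its row block of $\bar G$ is nonzero. Hence $\Gamma_{\nu_*\nu_*}(0)=N_{\nu_*\nu_*}\ne0$.

For $\nu\ne\nu_*$, take a shortest path $\nu=\nu_0,\dots,\nu_d=\nu_*$, and let $\Sigma$ vanish off its interior. In the expansion $\Gamma=\sum_{i\ge0}(-N\Sigma)^iN$, the part of $\Gamma_{\nu\nu_*}$ of degree $d-1$ is
$$\pm N_{\nu_0\nu_1}\Sigma_{\nu_1}N_{\nu_1\nu_2}\cdots\Sigma_{\nu_{d-1}}N_{\nu_{d-1}\nu_d}.$$
No other walk contributes, because the path is shortest. For nonzero matrices $X,X'$ of compatible sizes, $Xvv^\top X'\ne0$ for every $v$ outside two proper subspaces. Choosing the blocks $\Sigma_{\nu_i}=v_iv_i^\top$ successively therefore makes the product nonzero. This proves the claim.

Now choose matrices $\Sigma_{j,s}$, $H$-periodic in $s$, with eigenvalues in $(0,L_j)$. Put $\Sigma(t)=\operatorname{diag}(\Sigma_{j,t+h})_{(h,j)\in\mathcal K}$. Within one window these blocks are independent variables. A generic choice thus satisfies the finitely many conditions
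$$\Gamma_{\nu\nu_*}(\Sigma(t))\ne0\qquad\text{for all }t\text{ and }\nu\in\mathcal K.$$

*Step 2: separating consecutive plans.* Take $\ell_j^0(z,s)=\frac12z^\top\Sigma_{j,s}z$, and add a term $c_t^\top z$ to $\ell^0_{j_*}(\cdot,t+h_*)$ for each $t\ge0$. Start from $x(0)=0$.

By maximality of $h_*$, the vector $c_t$ does not enter the equations on $\mathcal K$ before time $t$. Therefore
$$z_\nu(t)=-\Gamma_{\nu\nu_*}(\Sigma(t))\,c_t+\text{a linear function of }c_0,\dots,c_{t-1}.\tag{12}$$
Choose each $c_t$ in turn outside finitely many proper affine subspaces. This ensures, for indices in $\mathcal K$, that
$$z_{h,j}(t)\ne z_{h',j}(t')\qquad\text{whenever }t'<t\text{ and }t+h=t'+h'.\tag{13}$$

*Step 3: prescribing the Hessians.* By (13), the equations on $\mathcal K$ evaluate each $\ell_j^0(\cdot,s)$ at no more than $H$ points, all distinct. Apply Lemma 4, assigning the Hessian
$$S_\nu(t)=(I-\Omega_\nu(t))^{-1}\Omega_\nu(t)$$
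to the point $z_\nu(t)$.

The gradients at these points are unchanged, so the old $z(t)$ still solves the equations on $\mathcal K$ at $x(t)$. That solution is unique: two solutions satisfy $0\le\Delta g^\top\Delta z=-\Delta g^\top N\Delta g$, whence $\Delta z=0$. The trajectory is therefore unchanged.

By the implicit function theorem, we may differentiate (4), using $dg=S(t)\,dz$. This relation is $dg=\Omega(t)(dz+dg)$, so the Jacobian is $A_{\Omega(t)}$. Part 1 follows.

*Step 4: the periodic case.* With all $c_t=0$, the regularizer $\ell^0$ gives a linear periodic closed loop. If it is not asymptotically stable, part 2 holds. Otherwise it is exponentially stable.

Let $T$ be a common multiple of $H$ and the period of $\Omega(\cdot)$. Each $T$-periodic sequence $(c_t)_{t\in\mathbb Z}$ produces a unique $T$-periodic trajectory. Along it, (12) holds with a sum over all earlier $c_{t-i}$, whose coefficients decay exponentially in $i$, uniformly in $t$.

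For a pair in (13), we have $0<t-t'<H$. The earlier periodic copies of $c_t$ thus have lag at least $T-H$. The coefficient of $c_t$ in $z_{h,j}(t)-z_{h',j}(t')$ is consequently
$$-\Gamma_{(h,j),\nu_*}(\Sigma(t))+o(1)\qquad(T\to\infty),$$
uniformly over the pairs. The leading term takes finitely many values, all nonzero. For large $T$, a generic periodic sequence therefore satisfies (13). Perform Step 3 periodically. ∎

## Appendix II. Proof of Proposition 2

For $k=H$, (8) forces $W=Q_f$. Let $k<H$. Run (7) with the same curvature from $W_{k+1}=W$ and from $W'_{k+1}=W^-_{k+1}$. Then $Q\preceq W'_h\preceq W_h\preceq\kappa Q$ for $h\le k+1$.

Suppose $W_{h+1}\preceq(1+\gamma)W'_{h+1}$. Every term in (7) is nonnegative, so $W_h-Q\preceq(1+\gamma)(W'_h-Q)$. Since $Q\succeq W'_h/\kappa$,
$$W_h\preceq W'_h+\gamma(W'_h-Q)\preceq(1+\theta\gamma)W'_h.$$
At stage $k+1$, we may take $\gamma=\kappa-1=\kappa\theta$. After $k-1$ steps,
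$$0\preceq W_2-W_2'\preceq\kappa\theta^kW_2'.$$

Fix $x$. Let $u,u'$ be the two optimal first inputs, let $y,y'$ be the successor states, and put $e=y-y'$. Both problems have the same convex stage cost and restrict the input to the same subspace. Subtracting their stationarity conditions in the direction $u-u'$ gives $e^\top(W_2y-W'_2y')\le0$. Hence
$$|e|_{W_2'}^2\le|e|_{W_2}^2\le-e^\top(W_2-W_2')y'\le\kappa\theta^k|e|_{W_2'}|y'|_{W_2'}.$$
Finally, $|e|_Q\le|e|_{W_2'}$ and $|y'|_{W_2'}\le|x|_{W_1'}\le\sqrt\kappa\,|x|_Q$. ∎

## Appendix III. Proofs of Theorems 1–3

### A. Proof of Theorem 1

1) Sufficiency is Lemma 2. For necessity, choose $\ell_j(\cdot,h)=\pi_{\Omega_{h,j}}$ for $1\le h\le H$, so that $f_0(x)=A_\Omega x$. The vertex statement follows from Lemma 3.

2) Lemma 2 bounds every incremental rate by $\hat\rho(\mathcal A_H)$. Choose a countable dense subset of $\mathcal O_H^\circ$ and a sequence $\Omega(t)$ containing every finite word over that subset. Realize this sequence by Proposition 1.

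Suppose the resulting closed loop satisfies (1). Differentiating along the realized trajectory bounds the matrix product of every word of length $s$ by $c\eta^s$. By density and continuity, the bound holds for all products of $s$ elements of $\mathcal A_H$. Thus $\hat\rho(\mathcal A_H)\le\eta$, and this regularizer attains the rate. The equivalences now follow from part 1 and (2).

3) By (2) and continuity, some word over $\mathcal O_H^\circ$ has a product with spectral radius above $1$. Repeat the word periodically and apply part 2 of Proposition 1. In its first alternative, the monodromy matrix of the periodic orbit has spectral radius above $1$, so the orbit is unstable. In the second, the origin is the required orbit. ∎

### B. Proof of Theorem 2

Part 1 follows from (8), Proposition 2, and $\|M\|\le\chi|M|_Q$.

Under the DARE, $W_h^-=Q_f$ for all $h$. The matrices defining $\eta^{[k]}$ therefore form $\mathcal A_k$, and $\mathcal A_k\subseteq\mathcal A_H$.

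The linear spans of these nested sets stabilize at some $k_0$. Choose a basis $M_1,\dots,M_d\in\mathcal A_{k_0}$ of the common span. There is $c_0$ such that every $X=\sum_i\alpha_iM_i$ satisfies $\sum_i|\alpha_i|\le c_0|X|_Q$. Hence, in every norm,
$$\|X\|\le c_0|X|_Q\,\eta^{[k]}\qquad(k\ge k_0).$$
By Proposition 2, each $M\in\mathcal A_H$ equals $M'+X$ with $M'\in\mathcal A_k$ and $|X|_Q\le\kappa^{3/2}\theta^k$. This gives the first bound with $c=c_0\kappa^{3/2}$. Taking the infimum over norms and using (2) gives the second. ∎

### C. Proof of Theorem 3

As $\Theta$ ranges over $0\preceq\Theta\preceq I$, the matrix $W=W_{k+1}^-+V\Theta V^\top$ ranges over the interval (8). Together with (9), the equations
$$g=\Omega w,\qquad v=\Theta b\tag{14}$$
are the optimality conditions for horizon $k$, curvature $\Omega$, and terminal weight $W$. By Lemma 2, they determine $\xi$ uniquely as a linear function of $x$, and $y=A_\Omega^{[k]}(W)x$.

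1) Take $A_{\Omega'}^{[k]}(W)\in\mathcal A_H$ and a corresponding solution $\xi$. If $|\Omega'-\Omega|\le\delta$ with $\Omega\in\mathcal N$, both multiplier terms in (10) are nonnegative. Thus $|y|_P\le\eta|x|_P$.

For the vertex test set, this argument bounds every vertex matrix with terminal weight $W$. Lemma 3 extends the bound to all $\Omega'$. In both cases $\eta_P^*\le\eta$, and Theorem 1 applies.

2) Either $k=H$, or (11) and $\theta^k\le e^{-k/\kappa}$ give $\chi\kappa^{3/2}\theta^k\le\varepsilon/2$. By Proposition 2, every $\Omega\in\mathcal O_k$ satisfies
$$\big|A_\Omega^{[k]}(W_{k+1}^-+V\Theta V^\top)\big|_P\le\eta-\varepsilon/2\qquad\text{for all }0\preceq\Theta\preceq I.\tag{15}$$

Let $\xi\ne0$ satisfy $g=\Omega w$ and $v^\top(b-v)\ge0$. By Lemma 1, it solves (14) for some $\Theta$. Hence $x\ne0$ and $|y|_P<\eta|x|_P$.

Part 2 of Lemma 1, applied on the subspace $\{g=\Omega w\}$, gives $\mu_\Omega\ge0$ such that
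$$|y|_P^2-\eta^2|x|_P^2+\mu_\Omega v^\top(b-v)$$
is negative definite there. Apply it again on the whole space, with $q_1=-|g-\Omega w|^2$. This gives $\lambda_\Omega$ and proves (10) for $\delta=0$.

To obtain $\delta_0$, regard $(\Omega,W_{k+1}^-,V,P,\eta)$ as a free parameter subject to (15) and
$$\Omega\in\mathcal O_k,\quad W_{k+1}^-\succeq0,\quad W_{k+1}^-+VV^\top\preceq\kappa Q,\quad Q\preceq P\preceq\chi^2Q,\quad0\le\eta\le1.$$
This set is compact, and the preceding argument applies at each of its points. By strictness, the multipliers found at one point remain valid in a neighborhood and for all small $\delta$. A finite subcover gives a uniform $\delta_0$. Take the minimum over the finitely many values of $k$ allowed by (11).

3) Put $X=2\chi\kappa/\varepsilon\ge2$. Then $k\le1+\frac32\kappa\ln X$, so $2^{pk}\le X^{3p\kappa}$. ∎

## Appendix IV. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

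1) For a first-stage penalty $su^2/2$ and any $W\ge0$, the closed-loop coefficient is $a(R+s)/(R+s+W)\in(0,a]$. It equals $a$ when $s=\infty$. This gives $\eta^*\le a$. Feasibility follows from the argument after (15).

2) We use the familiar fact that a multiplier test also covers signals of higher dimension; compare [19]. Applying (5) to real and imaginary parts extends it to complex $(x,U)$, with multiplier terms
$$2\lambda_h\big(\operatorname{Re}(\bar g_hu_h)-|g_h|^2/L\big).$$
The DARE solution lies in $[1,1+a^2R]$, so in either case $Q_f\to q$ as $R\to0$. It suffices to find, for $R=0$ and $Q_f=q$, a complex trajectory with
$$\operatorname{Re}(\bar g_hu_h)>0\ \text{ for all }h,\qquad|x_2|>\eta|x_1|.\tag{16}$$
For small $R$ and large $L$, the same trajectory then violates (5) for all $P>0$ and $\lambda_h\ge0$.

Given complex numbers $s_h$ with positive real parts, put $x_1=1$, $W_{H+1}=q$, and
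$$W_h=1+\frac{a^2}{1/W_{h+1}+1/s_h},\qquad x_{h+1}=\frac{a\,x_h}{1+W_{h+1}/s_h}.$$
All $W_h$ have positive real parts, so these expressions are defined. The inputs $u_h=x_{h+1}-ax_h=-W_{h+1}x_{h+1}/s_h$ are nonzero.

The numbers $p_h=W_hx_h$ satisfy the adjoint equations $p_{H+1}=qx_{H+1}$ and $p_h=x_h+ap_{h+1}$. Hence $g_h=-p_{h+1}=s_hu_h$, which proves the first part of (16).

Let $s_3,\dots,s_H\to+\infty$, so that $a^2W_3\to\sigma-1$. Next let $1/s_2\to\mathrm i\sqrt\sigma/W_3$. In the limit,
$$W_2=1+\frac{\sigma-1}{1+\mathrm i\sqrt\sigma},\qquad|W_2|=\sqrt\sigma,\qquad\operatorname{Re}W_2=\frac{2\sigma}{\sigma+1}.$$
Finally, let $1/s_1\to-\mathrm i\operatorname{Im}(1/W_2)$. Then
$$|x_2|\to\frac{a|W_2|}{\operatorname{Re}W_2}=\frac{a(\sigma+1)}{2\sqrt\sigma}>\eta.$$
All these limits can be approached from the open right half-plane, so (16) holds for suitable $s_h$. ∎

### B. Proof of Theorem 5

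We embed the reduction from MAX-CUT to the cut norm [20] in the terminal weight.

*Construction.* Take a loopless multigraph $(\mathcal V,\mathcal E)$ with at least one edge and maximum cut size $\mathrm{mc}$. Let $H=1+|\mathcal V|+2|\mathcal E|$. Label the stages after the first by the vertices and by both orientations $(i,l)$ of every edge.

Define a symmetric $H\times H$ matrix $M$ by $M_{1,i}=1$ for each vertex $i$, and by $M_{i,(i,l)}=1$ and $M_{l,(i,l)}=-1$ for each oriented edge. All other entries, apart from the symmetric ones, vanish. Let $c$ be the indicator vector of the oriented edges. Then $|M|\le H$ and $|c|\le\sqrt H$.

Put $n=H+1$, $d=H+3$, and $\tau=1/(8H^4)$. Let $Ae_i=e_{i+1}$ for $i<n$, and $Ae_n=0$. Then $x_{H+1}=(u_H,\dots,u_1,\zeta)$, where $\zeta$ is the first entry of the current state. For rational $\beta>0$, define $Q_f$ by
$$|x_{H+1}|_{Q_f}^2=\sum_{h=1}^H(h+2)u_h^2-d\tau\,U^\top MU+2\beta\zeta\,c^\top U+(1+\beta^2H)\zeta^2.$$
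Since $d\tau|M|\le1$ and $|2\beta\zeta c^\top U|\le|U|^2+\beta^2H\zeta^2$, we have $Q_f\succeq I$. The running cost contains $u_h^2$ with coefficient $1+H-h$ and has no cross terms. Thus
$$D=d(I-\tau M),\qquad Cx=\beta\zeta c.$$

*The exact factor.* A vertex curvature leaves the inputs in a set $\mathcal I$ free and forces the others to zero. If $1\notin\mathcal I$, then $u_1=0$. Otherwise, with subscripts denoting restriction to $\mathcal I$,
$$u_1=-\frac\beta d\,e_1^\top(I-\tau M_{\mathcal I})^{-1}c_{\mathcal I}\,\zeta.$$
In the Neumann series, the terms of orders $0$ and $1$ vanish. The term of order $2$ is
$$\tau^2\sum_{(i,l)\in\mathcal I}\big(\mathbf 1_{\mathcal I}(i)-\mathbf 1_{\mathcal I}(l)\big).$$
The remainder has modulus at most $2(\tau H)^3\sqrt H\le\tau^2/4$.

The displayed sum has modulus at most the size of the cut defined by $\mathcal I\cap\mathcal V$. Equality holds when $\mathcal I$ contains exactly the oriented edges leaving that set. By Lemma 3, every element of $\mathcal A_H$ therefore has the form $A-\gamma'e_1e_1^\top$, and $\gamma=\max|\gamma'|$ satisfies
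$$\Big|\frac{d\gamma}{\beta\tau^2}-\mathrm{mc}\Big|\le\frac14.\tag{17}$$

Such a matrix has the eigenvalue $-\gamma'$. For $P=\operatorname{diag}(1,\varrho^2,\dots,\varrho^{2(n-1)})$, direct evaluation gives
$$\eta_P^*=\sqrt{\gamma^2+\varrho^2}.\tag{18}$$
Letting $\varrho\to0$ shows that $\hat\rho(\mathcal A_H)=\inf_P\eta_P^*=\gamma$.

*Part 1.* For an integer $s\ge1$, choose $\beta=d/(\tau^2(s-\frac12))$. By (17), $\gamma<1$ if and only if $\mathrm{mc}<s$. The construction has polynomial size, and MAX-CUT is NP-complete.

*Part 2.* Choose $\beta=1$ and $\varrho=1-1/n$. After rescaling, $I\preceq P\preceq9I$. Also $Q_f\preceq(2H+1)I$ and $|A|\le1$, so $\kappa=4H$ satisfies Assumption 3.

By (17) and (18), the values of $\eta_P^*$ for $\mathrm{mc}<s$ and for $\mathrm{mc}\ge s$ are separated by a known interval of length at least $H^{-O(1)}$. One $\varepsilon$-test with $1/\varepsilon$ polynomial in $H$ therefore decides MAX-CUT. A test with the stated running time would do so in time $2^{o(|\mathcal V|+|\mathcal E|)}$.

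This contradicts the exponential time hypothesis. By the sparsification lemma [17], that hypothesis excludes algorithms for 3-SAT that are subexponential in the number of clauses. The standard reduction from 3-SAT to MAX-CUT on multigraphs, through not-all-equal satisfiability, has linear size [21, Ch. 9]. ∎
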